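# Approximating limit loads and bounded designs of hinge-free trusses in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the equilibrium equations of a truss with $N$ bars, under arbitrary convex constraints on small groups of bars and a fixed number of budget constraints. The ground structure must be quasi-uniform, hinge-free and clamped. It may have any shape, in any fixed dimension. Given a bound on the mean force in some solution, our randomized method uses $\tilde O(N/\epsilon)$ real arithmetic operations and low-dimensional projections. Its output satisfies the local constraints and exceeds the budgets by a factor at most $1+\epsilon$. In every bar, it differs from an exact equilibrium by at most $\epsilon$ times the given bound.

This yields exactly feasible $(1+\epsilon)$-approximations, in the same time, for Truss Topology Design with a fixed number of load cases and common lower and upper bounds on the bar volumes, and for plastic limit analysis with bars of comparable strength. The main tools are a primal-dual method with logarithmic iteration cost and a sparse multilevel form of the equilibrium equations.

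**Keywords:** Convex optimization, huge-scale problems, truss topology design, limit analysis, nearly linear time.

## 1 Introduction

**1. Motivation.** Building on [12], Nesterov and Shpirko [13] gave a primal-dual method with logarithmic iteration cost for conic problems with small cones and uniformly sparse matrices. They tested it on Truss Topology Design problems with millions of bars.

Their bound of $O(1/\epsilon^2)$ iterations does not settle the complexity of this application. Its constant contains the squared norm of the optimal displacements, which grows with the grid. Moreover, equilibrium is measured by the Euclidean residual. A unit force spread evenly over $k$ nodes has norm $k^{-1/2}$, so a small residual does not show that the load reaches the supports.

One would like relative accuracy and exact equilibrium, in time nearly proportional to the number of bars. One would also like to bound the sizes and strengths of the bars [1]. Such bounds change the nature of the problem. Without them, it is a mechanical analogue of uncapacitated transshipment. With them, it is an analogue of maximum flow and minimum-cost flow.

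For the linear programming versions, the interior-point method of [6] needs $\tilde O(N^{3/2})$ operations on planar meshes and $\tilde O(N^{11/6})$ on well-shaped spatial meshes, with logarithmic dependence on the accuracy. Specialized solvers for a single stiffness system need about $N^{5/4}$ operations in the plane [5], and $N^{5/3}$ on a bounded number of well-shaped convex bodies in space [9]. Fast matrix multiplication lowers the exponents for linear systems, but not to one. Without geometric assumptions, stiffness systems are as hard as general linear systems [10].

We obtain the bound $\tilde O(N/\epsilon)$ under local assumptions of the kind used in [5, 9], with no assumption on the shape of the domain. The proof has two parts.

The first is a method for solving $Bx=b$ over a product of small convex sets. Suppose that the rows of $B$ have $\ell_1$-norm at most one and its columns have at most $q$ nonzeros. Apart from a term nearly linear in the input size, the method reaches $\|Bx-b\|_\infty\le\delta$ in $\tilde O(q\|x_*\|_1/\delta)$ operations, where $x_*$ is a solution. For box constraints, Sherman's method [17] needs $\tilde O(\mathrm{nnz}(B)\|x_*\|_\infty/\delta)$ operations. Randomized coordinate methods for related problems are developed in [18, 3]. Thus, for sparse columns, we replace the largest entry of the solution in Sherman's bound by its *mean* entry.

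The second part rewrites the equilibrium equations as such a system. The new solution has some very large entries, because forces act on long lever arms. We place these entries at random bars, so that the mean grows only by a polylogarithmic factor.

Several ingredients are borrowed. The method combines the hybrid proximal step of [19], threshold-triggered updates as in [8], and the Binary Tree Table of [12]. Measuring residuals on a hierarchy of cuts is due to Sherman [16]. Randomly shifted grids are standard in geometric transportation, see [7]. Rigid motions of neighboring elements are compared in [5, 9].

**2. Contents.** In Section 2 we describe the method and estimate its complexity. In Section 3 we construct the multilevel system and prove the main result, Theorem 3. In Section 4 we apply it to design with bounded bars and to limit analysis. We also obtain a nearly linear bound for approximate undirected flows with costs and vertex capacities.

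**3. Notation and generalities.** We write $\|\cdot\|$ for the Euclidean norm and $\pi_Q$ for the projection onto a closed convex set $Q$. We count exact operations on real numbers. A projection, in a diagonal metric, onto one of the given sets of bounded dimension counts as one operation.

The letter $C$ denotes constants that depend only on the parameters declared fixed. The symbol $\tilde O$ hides fixed powers of the logarithms of the problem size and of $1/\epsilon$. We make no attempt to optimize them. "With high probability" means that the failure probability is below any prescribed inverse power of the problem size.

Edges of graphs are oriented arbitrarily. The divergence of a flow is outflow minus inflow. If the edges of $H$ have capacities $c_e$, and $g$ maps the vertices to a normed space, we put
$$\operatorname{var}_H(g)=\sum_{e=(a,b)}c_e\|g_a-g_b\| .$$
We use the following result of Räcke, Shah and Täubig [15], with the running time due to Peng [14].

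**Cut trees.** *Let $H$ be a connected graph with $m$ edges and positive capacities of polynomially bounded ratio. In $\tilde O(m)$ operations one can construct a rooted tree $\mathcal T$ of depth $O(\log m)$, whose leaves are the vertices of $H$, and which has the following property with high probability. Call the set $S$ of leaves below a tree edge a* cluster, *and let $c(S)$ be the total capacity of the edges of $H$ leaving $S$. Then every real vector $\rho$ with zero sum and $|\rho(S)|\le c(S)$ for all clusters is the divergence of a flow $z$ in $H$ with $|z_e|\le\alpha c_e$. Here $\alpha$ is polylogarithmic in $m$.*

Give each tree edge the capacity $c(S)$ of its cluster. Let $g$ take values in a Euclidean space of fixed dimension, and $\rho$ in its dual. Applying the result to each coordinate, we get
$$\sum_a\rho_a=0,\quad \|\rho(S)\|^*\le\delta\, c(S)\ \text{ for all clusters}\quad\Longrightarrow\quad |\langle\rho,g\rangle|\le C\alpha\delta\operatorname{var}_H(g). \tag{1.1}$$
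Moreover, $g$ has an extension to the inner vertices of $\mathcal T$ with
$$\operatorname{var}_{\mathcal T}(g)\le C\alpha\operatorname{var}_H(g). \tag{1.2}$$
Indeed, for scalar $g$, linear programming duality shows that the least variation of an extension equals the maximum of $\langle\rho,g\rangle$ over zero-sum $\rho$ with $|\rho(S)|\le c(S)$.

To treat many small graphs at once, we join them by bridges, pad the result with a path if necessary, and restrict its tree to each graph. Clusters containing the whole graph are discarded. Restriction does not increase $c(S)$, and a demand balanced within one graph sends nothing across a bridge. Hence the restricted trees have the stated property, with $\alpha$, the depth and the probability determined by the total size.

## 2 Primal-dual relaxation method for sparse feasibility problems

Let $Q$ be a product of closed convex sets $Q_j$ of bounded dimension. We call the corresponding groups of variables *blocks*. Consider the problem
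$$\text{find } x\in Q \text{ such that } Bx=b. \tag{2.1}$$
We start with a special case, in which $\Delta\ge3$ is a fixed constant.

**Assumption 1.** *Each equation involves at most $\Delta$ blocks, and each block occurs in at most $\Delta$ equations. The coefficient vector of a block in an equation has norm at most one. Moreover, $0\in Q$, and (2.1) has a solution $x_*$ whose block norms sum to at most one.*

We treat the multiplier of each equation as one more block, with $Q_j=R$. Write $z=(x,y)=(z_1,\dots,z_n)$ and $z_*=(x_*,0)$. A block of $x$ is *adjacent* to the multipliers of its equations. Define
$$F(z)=(B^Ty,\ b-Bx)=M(z-z_*),$$
where $M$ is skew-symmetric. The component $F_j$ depends only on the blocks adjacent to $j$.

For every block, the method keeps a point $z_j\in Q_j$, a vector $\nu_j$ in the normal cone of $Q_j$ at $z_j$, a center $v_j$, and a weight $\omega_j>0$. Denote
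$$g=F(z)+\nu,\qquad \xi=v-z-\gamma g,\qquad \gamma=\tfrac14\Delta^{-3/2}.$$
Since $M$ is skew-symmetric, we always have
$$\langle g,z-z_*\rangle=\langle\nu,z-z_*\rangle\ge0. \tag{2.2}$$

The method has a parameter $T>0$ and a clock $t$. Put $\theta=\sqrt{\gamma/(8T)}$. We start from $t=0$, $z=\nu=v=0$ and $\omega_j=1/n$.

> **While $t<T$, perform the first applicable step:**
>
> **(W)** If $\|v_j\|=\omega_j$ for some $j$, set $v_j=0$ and double $\omega_j$. Then, as long as there are adjacent $i,l$ with $\omega_i<\omega_l/(4\Delta)$, double $\omega_i$.
>
> **(G)** If $\|\xi_j\|\ge\theta\sqrt{\omega_j}$ for some $j$, compute $a=v_j-\gamma F_j(z)$. Set $z_j=\pi_{Q_j}(a)$ and $\nu_j=(a-z_j)/\gamma$.
>
> **(F)** Advance $t$, moving each $v_j$ with velocity $-\omega_jg_j$, until (W) or (G) applies or $t=T$.

The output is $\bar x=\frac1T\int_0^Tx(t)\,dt\in Q$. Between steps, $\|v_j\|\le\omega_j$, and adjacent weights differ by a factor at most $4\Delta$.

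**Theorem 1** *Under Assumption 1, the method stops after $O((n+T)\log n)$ steps, which need $O((n+T)\log^2n)$ operations in total. Its output satisfies*
$$\|B\bar x-b\|_\infty\le \frac{C\log n}{T}.$$

**Proof:**
Consider any finite initial sequence of steps, ending at time $t\le T$. Let $W$ be the sum of the weights at its end. Let $U$ be the sum, over its (W)-steps, of the weight $\omega_j$ that triggered the step, taken before doubling.

1\. By induction on the doublings, each weight $\omega_i$ either equals $1/n$ or is at most $2\omega(2\Delta)^{-\operatorname{dist}(i,j)}$, for some (W)-step triggered at a block $j$ with weight $\omega$. Indeed, a doubling caused by a neighbor $l$ leaves $\omega_i<\omega_l/(2\Delta)$. At most $\Delta^k$ blocks are at distance $k$ from $j$. Hence
$$W\le1+4U. \tag{2.3}$$

Each weight takes at most $\ell=1+\log_2(nW)$ values. While $\omega_j$ is constant, $v_j$ has velocity $-\omega_jg_j$ and stays in the ball of radius $\omega_j$. Therefore
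$$\Big\|\int_0^tg_j\Big\|\le2\ell,\qquad j=1,\dots,n. \tag{2.4}$$

2\. Let $\Phi=\sum_j\|v_j\|^2/(2\omega_j)$. This function starts at zero and is unchanged by (G)-steps. The (W)-steps decrease it by at least $U/2$ in total. During an (F)-step we have $\|\xi\|^2\le\theta^2W$, so by (2.2),
$$\dot\Phi=-\langle z+\gamma g+\xi,\ g\rangle\le-\langle z_*,g\rangle-\frac\gamma2\|g\|^2+\frac{W}{16T}.$$
Integrating, and using $\Phi\ge0$, (2.3) and (2.4), we obtain
$$\frac U4+\frac\gamma2\int_0^t\|g\|^2\le2\ell+\frac1{16}. \tag{2.5}$$
Thus $W\le34+32\log_2(nW)$. Consequently $W$, $\ell$, $U$ and $\int_0^t\|g\|^2$ are all $O(\log n)$.

3\. To count the steps, let $\Psi=\sum_j\|\xi_j\|/\sqrt{\omega_j}$. Before a (G)-step,
$$z_j=\pi_{Q_j}(z_j+\gamma\nu_j),\qquad a=z_j+\gamma\nu_j+\xi_j.$$
So the step moves $z_j$ by at most $\|\xi_j\|$. It sets $\xi_j$ to zero and changes each adjacent $\xi_i$ by at most $\gamma\|\xi_j\|$. Hence it decreases $\Psi$ by at least
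$$\big(1-\gamma\Delta\sqrt{4\Delta}\big)\frac{\|\xi_j\|}{\sqrt{\omega_j}}\ge\frac\theta2.$$

Initially $\xi=\gamma Mz_*$, so $\Psi\le\gamma\Delta\sqrt n$. A (W)-step triggered with weight $\omega$ increases $\Psi$ by at most $\sqrt\omega$. There are at most $n\ell$ such steps, so they contribute at most $\sqrt{n\ell U}=O(\sqrt n\log n)$. The (F)-steps contribute at most
$$\int_0^t\sum_j\sqrt{\omega_j}\,\|g_j\|\le\Big(WT\int_0^t\|g\|^2\Big)^{1/2}=O(\sqrt T\log n).$$
Therefore the number of (G)-steps is $O((\sqrt{nT}+T)\log n)$. Two (F)-steps are never consecutive. So the method stops within the stated number of steps. For the multipliers we have $\nu_j=0$, and (2.4) gives $\|B\bar x-b\|_\infty\le2\ell/T$.

4\. Between changes of block $j$ or of its neighbors, $v_j$, $\xi_j$ and $\int z_j$ are affine functions of $t$. We store their coefficients. The next time at which $j$ triggers a step is found from two quadratic equations, and we maintain the minimum of these times in a Binary Tree Table. An (F)-step then changes only the clock. A (G)-step, or one of the at most $n\ell$ doublings, affects a bounded number of blocks and costs $O(\log n)$ operations. □

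We will need matrices with long rows. They reduce to the special case by averaging along binary trees.

**Theorem 2** *Let the rows of $B$ have $\ell_1$-norm at most one, and let its columns have at most $q\ge1$ nonzeros. Let $n$ be the total number of rows, columns and nonzeros. Suppose that (2.1) has a solution with $\|x_*\|_1\le D$. Given $D$ and $\delta>0$, one can find deterministically $x\in Q$ with $\|Bx-b\|_\infty\le\delta$ in*
$$O\big((n+qD/\delta)\log^5n\big)$$
*operations.*

**Proof:**
Move the origin to $\pi_Q(0)$. This does not increase the norm of any block of $x_*$. Discard the zero rows.

To each scalar variable attach a balanced binary tree of copies, with one leaf for each occurrence in $B$. Require the root to equal the variable, and every other copy to equal its parent.

For row $i$, take a balanced binary tree whose leaves are its nonzeros. For a vertex $a$, let $m_a$ be the sum of $|B_{il}|$ over the leaves below $a$. At a leaf, let $u_a$ stand for the corresponding copy of $x_l$, multiplied by the sign of $B_{il}$. At an inner vertex with children $a',a''$, introduce a free variable $u_a$. Replace the row by the equations
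$$u_a=\frac{m_{a'}}{m_a}u_{a'}+\frac{m_{a''}}{m_a}u_{a''},\qquad m_{\rm root}u_{\rm root}=b_i .$$

The new system has size $O(n)$, bounded degrees, and coefficients of absolute value at most one. In the solution induced by $x_*$, the value $|u_a|$ is at most the sum of the absolute values at the leaves below $a$. So this solution has $\ell_1$-norm $O(qD\log n)$.

If all new equations hold up to $\eta$, then the original ones hold up to $O(\eta\log n)$. Indeed, each level of copying or averaging adds at most $\eta$ to the largest error, and $m_{\rm root}\le1$. It remains to rescale the variables and apply Theorem 1 with $T=CqD\log^3n/\delta$. □

If the bound $D$ may be wrong, we stop after the stated number of operations and check the residual.

## 3 Solving huge-scale equilibrium problems

Fix a dimension $d\ge2$ and a constant $\kappa\ge1$. A ground structure has nodes $p_i\in R^d$, some of which are fixed, and a family of sets of nodes called *cells*. Any two nodes of a common cell are joined by at least one and at most $\kappa$ bars, and there are no other bars. Let $N$ be the number of bars. A *facet* is a set of $d$ nodes spanning a $(d-1)$-simplex of volume at least $1/\kappa$.

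**Assumption 2.**

1. *(Quasi-uniformity.) The graph of bars is connected, and the bar lengths lie in $[1/\kappa,1]$. Each node lies in at most $\kappa$ cells. Each cell has at most $\kappa$ nodes, and some $d+1$ of them span a simplex of volume at least $1/\kappa$.*
2. *(No hinges.) Any two cells containing a node are joined by a chain of cells containing this node, in which consecutive cells share a facet.*
3. *(Clamping.) There is a fixed node, and each fixed node lies in a cell that has a facet of fixed nodes.*

The eight-neighbor grid of [13] satisfies this assumption. So does any connected union of grid squares without pinch points, clamped along some of their sides.

A displacement $y$ assigns a vector $y_i\in R^d$ to each node, with $y_i=0$ at the fixed nodes. Loads $f$ are applied at the free nodes. The strain of a bar $e=(i,j)$ is
$$\langle a_e,y\rangle=\sigma_e\langle p_i-p_j,\ y_i-y_j\rangle,\qquad \sigma_e\in[1/\kappa,\kappa].$$
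Let $A$ have columns $a_e$. Bar forces $x$ are in equilibrium with $f$ if $Ax=f$.

We allow a fixed number $s$ of load cases. Then $x\in R^{sN}$, and $Ax=f$ denotes all $s$ equilibrium systems. Partition the coordinates of $x$ into blocks $x^1,\dots,x^n$ of bounded size. Block $j$ consumes a vector $r^j\in R^J_+$ of resources, where $J\ge0$ is fixed. Our problem is
$$Ax=f,\qquad (x^j,r^j)\in Q_j\quad(j=1,\dots,n),\qquad \sum_jr^j\le\mathbf 1. \tag{3.1}$$
The sets $Q_j$ are arbitrary closed convex sets on which $r^j\ge0$. The constructions below are made for each load case separately.

### Rigid motions and wrenches

An infinitesimal rigid motion is a map $R(p)=u+\Omega p$ with skew-symmetric $\Omega$. Define
$$\|R\|_{p,h}=\big(h^{-2}\|R(p)\|^2+\|\Omega\|_F^2\big)^{1/2}.$$
Since $R(p')=R(p)+\Omega(p'-p)$, we have
$$\|R\|_{p',h'}\le C\|R\|_{p,h}\qquad\text{if } h\le 2h',\quad \|p-p'\|\le 2\sqrt d\,h'. \tag{3.2}$$

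A *wrench* is a linear functional on rigid motions. The load at node $i$ and the bar $e=(i,j)$ define the wrenches
$$F_i(R)=\langle f_i,R(p_i)\rangle,\qquad \psi_e(R)=\sigma_e\langle p_i-p_j,R(p_i)\rangle=\sigma_e\langle p_i-p_j,R(p_j)\rangle .$$
The equation $Ax=f$ says that the wrench-valued flow $z_e=x_e\psi_e$ has divergence $F_i$ at each free node. If rigid motions $R_i$ satisfy $R_i(p_i)=y_i$, then
$$\langle a_e,y\rangle=\psi_e(R_i-R_j). \tag{3.3}$$

**Lemma 1** *With each displacement $y$ one can associate rigid motions $R_i$ such that $R_i(p_i)=y_i$, $R_i=0$ at the fixed nodes, and*
$$\sum_{e=(i,j)}\|R_i-R_j\|_{p_i,1}\le C\|A^Ty\|_1. \tag{3.4}$$
*Moreover, for any load $f$, one can find in $O(N)$ operations a solution of $Ax=f$ with $\|x\|_\infty\le CN\|f\|_1$.*

**Proof:**
For a cell $c$, let $s_c$ be the sum of the absolute strains of its bars. Let $R_c$ be the least-squares rigid fit to $y$ on $c$. A complete framework on an affinely spanning set is infinitesimally rigid, and the possible shapes of cells form a compact family. Hence $\|y_i-R_c(p_i)\|\le Cs_c$ for $i\in c$.

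A rigid motion that vanishes on a facet is zero, because a skew-symmetric matrix cannot have rank one. By compactness, the norm of a rigid motion is bounded by $C$ times its largest value on a facet. Here and in the next paragraph, norms are taken with $h=1$ at a nearby node. Thus $\|R_c-R_{c'}\|\le C(s_c+s_{c'})$ for cells sharing a facet, and $\|R_c\|\le Cs_c$ for a cell with a fixed facet.

For a free node $i$, choose a cell $c\ni i$, and obtain $R_i$ by adding to $R_c$ the translation $y_i-R_c(p_i)$. For a fixed node put $R_i=0$. By items 2 and 3 of Assumption 2,
$$\|R_i-R_c\|\le C\sum_{c'\ni i}s_{c'}\qquad\text{for every cell } c\ni i.$$
Now take a cell containing the bar $e=(i,j)$. We see that $\|R_i-R_j\|$ is at most $C$ times the sum of the absolute strains in the cells containing $i$ or $j$. This gives (3.4).

The difference $R_i-R_j$ is linear in $y$. By the last bound, it is therefore a linear function $Z_e$ of these finitely many strains, with $\|Z_e\|\le C$. We compute $Z_e$ by linear algebra in bounded dimension.

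Send all wrenches $F_i$ to fixed nodes along a spanning forest. The resulting flow satisfies $\|z_e\|^*_{p_i,1}\le CN\|f\|_1$, and for every $y$,
$$\langle f,y\rangle=\sum_e z_e(R_i-R_j)=\sum_e z_e\big(Z_e(A^Ty)\big).$$
The coefficients of the strains in the last expression form the required vector $x$. □

### The multilevel system

Let $K=\lceil\log_2N\rceil$. Take nested grids of cubes with sides $2^k$, $1\le k<K$, shifted by a common vector chosen uniformly in $[0,2^K)^d$. At level $K$, we regard all nodes as lying in one cube.

For each cube, form the graph of the nodes and bars inside it. Identify all its fixed nodes into one vertex, the *ground*, and ignore loops. The connected components of these graphs are the *pieces* of level $k$. The pieces of level $0$ are the single nodes.

At each level the pieces partition the nodes. A piece $P$ of level $k\ge1$ is a union of pieces $P'$ of level $k-1$, its *children*. Let $E(P)$ be the set of bars with both ends in $P$, and let $G_P$ be the graph of $P$, with unit capacities.

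Each bar $e$ is *new* in exactly one piece, namely the lowest piece containing both its ends. If this piece has level $k$, put $h_e=2^k$. The grid of side $2^k$ separates the ends of a bar with probability at most $d\,2^{-k}$. Hence
$$\mathbb E\,h_e\le\sum_{k=1}^K2^k\cdot d\,2^{-(k-1)}=2dK. \tag{3.5}$$

In each piece choose a base node $b(P)$, which is fixed if $P$ contains a fixed node. Let $F_P$ be the vector that places the wrench $\sum_{i\in P}F_i$ at $b(P)$ and is zero elsewhere. For a piece of level $k$, put $\|\cdot\|_P=\|\cdot\|_{p_{b(P)},2^k}$. By (3.2), the norms of a piece and of its children are equivalent up to a constant. Also,
$$\|R\|_P\le C\|R\|_{p_i,1}\quad(i\in P),\qquad\quad \|\psi_e\|_P^*\le C2^k\quad(e\text{ has an end in }P). \tag{3.6}$$

For each piece $P$ of level $1\le k<K$, construct a cut tree $\mathcal T_P$ of $G_P$. Its edges $\tau$ have integer capacities $1\le c_\tau\le N$. Introduce a new unknown, a wrench-valued flow $\varphi_P$ on $\mathcal T_P$. At levels $0$ and $K$ there are no tree edges, and $\varphi_P=0$.

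For a piece $P$ of level $k\ge1$, let $H_P$ be the union of:

- the trees of the children of $P$;
- the bars that are new in $P$, with unit capacities;
- the tree $\mathcal T_P$.

These are glued along the nodes of $P$, with the fixed nodes identified. The graph $H_P$ is connected. With $z_e=x_e\psi_e$, define on its vertices the residual
$$\rho_P=\sum_{P'}(\operatorname{div}\varphi_{P'}-F_{P'})+\operatorname{div}z|_{\text{new in }P}-(\operatorname{div}\varphi_P-F_P). \tag{3.7}$$
Its entries always sum to zero.

Finally, construct a cut tree of each graph $H_P$. For every cluster $S$ of this second tree, write the equation
$$\rho_P(S)/c(S)=0. \tag{3.8}$$
The next two lemmas show that these equations have a small solution, and that an approximate solution is close to an equilibrium.

**Lemma 2** *If $Ax=f$, then there are flows $\varphi_P$ that satisfy (3.8) and*
$$\sum_P\sum_{\tau\in\mathcal T_P}\frac{\|\varphi_P(\tau)\|_P^*}{c_\tau}\le C\log N\sum_eh_e|x_e|. \tag{3.9}$$

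**Proof:**
For a free node $i\in P$, put $m^P_i=\operatorname{div}z|_{E(P)}(i)-F_i$. At inner tree vertices put $m^P=0$. For $P$ of level $1\le k<K$, let $\varphi_P$ send each wrench $m_i^P$ from $i$ to $b(P)$ along $\mathcal T_P$. Then
$$\operatorname{div}\varphi_P-F_P=m^P\quad\text{at all vertices except the ground}. \tag{3.10}$$
This is clear if $b(P)$ is the ground. Otherwise it follows from $\sum_im_i^P=-\sum_{i\in P}F_i$. Relation (3.10) also holds at level $0$ by definition, and at level $K$ by equilibrium.

Substituting (3.10) into (3.7), we see that $\rho_P$ vanishes outside the ground. Since its entries sum to zero, $\rho_P=0$.

By equilibrium, $m_i^P$ is a signed sum of the wrenches $x_e\psi_e$ over the bars that leave $P$ at $i$. Tree paths have length $O(\log N)$, and $c_\tau\ge1$. So, by (3.6), a piece of level $k$ contributes to the left side of (3.9) at most
$$C\,2^k\log N\sum_{e\text{ leaving }P}|x_e|.$$
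A bar leaves two pieces of each level $k$ with $2^k<h_e$, and no others. Summation gives (3.9). □

**Lemma 3** *Suppose that $x$ and the flows $\varphi_P$ satisfy $\|\rho_P(S)\|_P^*\le\delta\,c(S)$ for all equations (3.8). Then there is $x'$ such that*
$$Ax'=f,\qquad\|x'-x\|_\infty\le CK\alpha^2\delta .$$

**Proof:**
Take any displacement $y$, and the motions $R_i$ of Lemma 1. They vanish at the fixed nodes, so they are well defined on all graphs $G_P$. Put
$$V_P=\sum_{e=(i,j)\in E(P)}\|R_i-R_j\|_{p_i,1}.$$
By (3.6) and (1.2), we can extend $R$ to the inner vertices of $\mathcal T_P$ with variation at most $C\alpha V_P$ in the norm $\|\cdot\|_P$. Do this for every piece.

The norms of $P$ and of its children are equivalent, and $\sum_{P'}V_{P'}\le V_P$. Hence $\operatorname{var}_{H_P}(R)\le C\alpha V_P$ in the norm $\|\cdot\|_P$. By (1.1),
$$|\langle\rho_P,R\rangle|\le C\alpha^2\delta V_P. \tag{3.11}$$

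Now sum $\langle\rho_P,R\rangle$ over all pieces of positive level. The terms $\operatorname{div}\varphi_P-F_P$ of the intermediate levels cancel. The term of level $K$ is supported at the ground, where $R=0$. The terms of level $0$ give $-\langle f,y\rangle$. Each bar occurs once, so by (3.3) the sum equals $\langle Ax-f,y\rangle$. Therefore (3.11) and (3.4) give
$$|\langle Ax-f,y\rangle|\le CK\alpha^2\delta\,\|A^Ty\|_1\qquad\text{for all }y.$$
By linear programming duality, $f-Ax=Au$ for some $u$ with $\|u\|_\infty\le CK\alpha^2\delta$. Take $x'=x+u$. □

We can now prove the main result.

**Theorem 3** *Let Assumption 2 hold, and let (3.1) have a solution with $\|x_*\|_1\le X$. Given $X>0$ and $\epsilon\in(0,1)$, a randomized method finds with high probability, in $\tilde O(N/\epsilon)$ operations, vectors $x$, $r$ and $\tilde x$ such that*
$$(x^j,r^j)\in Q_j\ \text{ for all } j,\qquad \sum_jr^j\le(1+\epsilon)\mathbf 1,\qquad A\tilde x=f,\qquad\|\tilde x-x\|_\infty\le\epsilon\,\frac XN. \tag{3.12}$$

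**Proof:**
1\. We write (3.1) in the form (2.1). The unknowns are
$$h_ex_e,\qquad Xr^j,\qquad \varphi_P(\tau)/c_\tau,$$
and a slack vector $u\in R^J_+$. Both $\varphi_P(\tau)$ and the equations (3.8) of $P$ are expressed in a basis orthonormal for $\|\cdot\|_P^*$. The local constraints are diagonal rescalings of the sets $Q_j$. The equations are (3.8) and
$$\frac1{n+1}\Big(\sum_jXr^j+u\Big)=\frac X{n+1}\mathbf 1 .$$

In (3.8), only the edges of $H_P$ leaving $S$ occur. By (3.6) and the equivalence of norms, an edge of capacity $c$ enters with coefficients $O(c/c(S))$. So all rows have bounded $\ell_1$-norm.

Each edge belongs to at most two graphs $H_P$, and leaves $O(\log N)$ clusters in each. So each column has $O(\log N)$ nonzeros. The whole system has size $\tilde O(N)$ and is constructed in $\tilde O(N)$ operations.

By Lemma 2, (3.5) and Markov's inequality, with probability at least $1/2$ the system has a solution of $\ell_1$-norm $O(X\log^2N)$. Apply Theorem 2 for $O(\log N)$ independent shifts, and keep a run whose residual is small enough.

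In view of Lemma 3, we obtain the following procedure. For any $\eta>0$, in $\tilde O(N+X/\eta)$ operations it finds with high probability points $(x^j,r^j)\in Q_j$ with
$$\sum_jr^j\le\Big(1+\frac{N\eta}X\Big)\mathbf 1,\qquad \min_{Ax'=f}\|x'-x\|_\infty\le\eta. \tag{3.13}$$

2\. Run the procedure with $\eta_0=\epsilon X/(3N)$. This gives $x$ and $r$. It remains to compute $\tilde x$.

Put $\eta_i=2^{-i}\eta_0$ and $f^{(0)}=f-Ax$. Suppose that $f^{(i)}$ can be balanced by forces bounded by $\eta_i$, as holds for $i=0$. Apply the procedure to this load with the local constraints $|x_e|\le\eta_i$, no budgets, the bound $sN\eta_i$ in place of $X$, and accuracy $\eta_{i+1}$. In $\tilde O(N)$ operations we get $x^{(i)}$ with $\|x^{(i)}\|_\infty\le\eta_i$. By (3.13), the load $f^{(i+1)}=f^{(i)}-Ax^{(i)}$ can be balanced by forces bounded by $\eta_{i+1}$.

Note that $\|f^{(i)}\|_1\le CN\eta_i$. So after $i=O(\log N)$ rounds, Lemma 1 balances the remaining load exactly, by forces bounded by $CN^2\eta_i\le\eta_0$. Adding all these corrections to $x$, we get $\tilde x$ with $A\tilde x=f$ and $\|\tilde x-x\|_\infty\le3\eta_0$. □

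Conditions (3.12) can be verified in $O(N)$ operations. The theorem assumes nothing about the shapes or relative sizes of the sets $Q_j$, and nothing about dual solutions.

## 4 Applications: bounded design and limit analysis

Call $(x,r)$ *admissible* if it satisfies the local and budget constraints of (3.1). For $f\ne0$, the maximal load factor is
$$\lambda_*=\max\{\lambda:\ Ax=\lambda f,\ (x,r)\text{ is admissible}\}.$$
To obtain exactly feasible solutions, we need room for a small force in every bar.

**Assumption 3.** *Each $Q_j$ contains the origin. We are given $X>0$ and $r_0$ such that every admissible pair has $\|x\|_1\le X$, and $(x,r_0)$ is admissible whenever $\|x\|_\infty\le X/(\kappa N)$.*

This position between a cube and an $\ell_1$-ball is the one that appears in Lozanovskii's factorization theorem [11].

**Theorem 4** *Under Assumptions 2 and 3, one can find with high probability, in $\tilde O(N/\epsilon)$ operations, an admissible pair with $Ax=\lambda f$ and $\lambda\ge(1-\epsilon)\lambda_*$.*

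**Proof:**
By Lemma 1 and the bound $\|Ax\|_1\le C\|x\|_1$,
$$\frac{X}{CN^2\|f\|_1}\le\lambda_*\le\frac{CX}{\|f\|_1}.$$
For a trial value $\lambda$, run the method of Theorem 3 for the load $\lambda f$, repeating it $O(\log(N/\epsilon))$ times. Call the trial successful if some output satisfies (3.12). If $\lambda\le\lambda_*$, the problem is solvable by convexity, so the trial succeeds with high probability.

After a success, consider the pair
$$\frac{(\tilde x,\ r+\kappa\epsilon r_0)}{1+\epsilon+\kappa\epsilon}.$$
It is a convex combination of $(x,r)$, $\big((\tilde x-x)/(\kappa\epsilon),\,r_0\big)$ and $0$, and it respects the budgets. So it is admissible, and its load factor is $\lambda/(1+\epsilon+\kappa\epsilon)$.

Bisection on a geometric grid of ratio $1+\epsilon$ finds a successful $\lambda\ge\lambda_*/(1+\epsilon)$ in $O(\log(N/\epsilon))$ trials. It remains to divide $\epsilon$ by a constant. □

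In the following examples, Assumption 2 is in force.

**Example 1 (Truss Topology Design with bounded bars).** The compliance of bar volumes $w$ under the load $f^l$ is
$$c_l(w)=\min\Big\{\sum_e x_e^2/w_e:\ Ax=f^l\Big\},$$
where $x_e=0$ is required if $w_e=0$. Consider the problem
$$\min_w\Big\{\max_{1\le l\le s}c_l(w):\ \ L_e\le w_e\le U_e,\ \ \sum_ew_e\le V\Big\},\qquad L_e\ge0. \tag{4.1}$$
Assume that the design $w^0_e=\max\{L_e,V/(\kappa N)\}$ is feasible. If all bars have the same bounds $L$ and $U>0$, this holds for every feasible problem after replacing $V$ by $\min\{V,NU\}$. The problem treated in [13] is the case $s=1$, $L=0$, $U=\infty$.

Let a block consist of the forces $x_{e,1},\dots,x_{e,s}$ in one bar, with resources $r_{e,0},\dots,r_{e,s}\ge0$. Define $Q_e$ by
$$w_e=L_e+\Big(V-\sum_{e'}L_{e'}\Big)r_{e,0}\le U_e,\qquad x_{e,l}^2\le w_er_{e,l}\quad(l=1,\dots,s).$$
Projection onto this set is an algebraic problem of bounded size. The optimal value of (4.1) is $\lambda_*^{-2}$.

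By the Cauchy–Schwarz inequality, we can take $X=s\sqrt V$. The design $w^0$, with $r_{e,l}=1/N$ for $l\ge1$, admits all forces bounded by $\sqrt{V/\kappa}/N$. So Assumption 3 holds with a larger constant. Thus, *in $\tilde O(N/\epsilon)$ operations we obtain a feasible design for (4.1) whose value is within a factor $1+\epsilon$ of the optimum.* The bound does not depend on the ratio $V/(NU)$.

**Example 2 (Limit analysis and plastic design).** Consider the constraints
$$-U_e^-\le x_e\le U_e^+,\qquad\sum_ec_e|x_e|\le V,$$
where $U_e^\pm\in[U,\kappa U]$ and $c_e\in[1,\kappa]$. One of $U$ and $V$ may be infinite. We express the budget by $c_e|x_e|\le Vr_e$. Assumption 3 holds with $X=\min\{V,\kappa NU\}$ and $r_0\equiv1/N$.

For $V=\infty$, Theorem 4 approximates the collapse load of a given plastic truss. For finite $V$, it approximates the largest load that can be carried with bounded weight and bounded cross-sections.

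**Example 3 (Finite elements).** Let the cells be simplices, each with its own copy of its edges, and let a block consist of the forces in one simplex. These forces correspond to the constant stress tensor
$$\frac1{\rm vol}\sum_{e=(i,j)} x_e\sigma_e(p_i-p_j)(p_i-p_j)^T.$$
This linear map and its inverse are bounded, and $Ax=f$ is the equilibrium equation for piecewise linear displacements. So Theorem 4 covers finite-element limit analysis whenever all yield sets lie between two balls about the origin with a bounded ratio of radii. The von Mises criterion in plane stress is an example.

Finally, for scalar flows there are no lever arms. One cut tree suffices, and the capacities need not be comparable. The earlier methods known to us for the next problem take time $m^{1+o(1)}$ for fixed $\epsilon$ [2, 4].

**Theorem 5** *Consider a connected undirected graph with $m$ edges, a demand $f\neq0$ with zero sum, and the constraints*
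$$|x_e|\le u_e,\qquad\sum_{e\ni i}|x_e|\le u_i,\qquad\sum_ec_e|x_e|\le V. \tag{4.2}$$
*Let all data be polynomially bounded integers, with $u_e,u_i,c_e,V>0$. With high probability, in $\tilde O(m/\epsilon)$ operations one can find a flow that satisfies (4.2) and has divergence $\lambda f$, where $\lambda$ is at least $1-\epsilon$ times the largest possible value.*

**Proof:**
For $e=(i,j)$, put
$$t_e=\min\Big\{u_e,\ \frac{u_i}{\deg i},\ \frac{u_j}{\deg j},\ \frac V{mc_e}\Big\}.$$
Every flow with $|x_e|\le t_e$ satisfies (4.2). Every flow satisfying (4.2) has $\sum_e|x_e|/t_e\le4m$.

Construct a cut tree for the capacities $t_e$. Use the blocks $(x_e/t_e,r_e)$, with $|x_e|/t_e\le r_e\le u_e/t_e$, and nonnegative slacks $s_i,s_0$. For a trial value $\lambda$, write the equations
$$\sum_{e\ni i}\frac{t_er_e}{u_i}+s_i=1,\qquad\sum_e\frac{c_et_er_e}V+s_0=1,\qquad\frac{(\operatorname{div}x-\lambda f)(S)}{c(S)}=0$$
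for all vertices $i$ and clusters $S$. The rows have $\ell_1$-norm at most two, and the columns have $O(\log m)$ nonzeros. If $\lambda$ is attainable, there is a solution of $\ell_1$-norm $O(m)$.

By Theorem 2, we reach the residual $\epsilon/\alpha$ in $\tilde O(m/\epsilon)$ operations. The remaining demand can be routed within the capacities $\epsilon t_e$. The approximate maximum flow method of [14] routes it within $2\epsilon t_e$ in $\tilde O(m)$ operations. The sum of the two flows, divided by $1+3\epsilon$, satisfies (4.2). Bisection over the polynomial range of $\lambda$, and a rescaling of $\epsilon$, complete the proof. □
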